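# ON-OFF Privacy with 78 Sources Has an Undecidable Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ON-OFF privacy, a user repeatedly retrieves the latest message of one of $N$ sources and must hide the requests made while privacy was ON. For Markov requests, the capacity region has a closed form when $N=2$, and its characterization for larger $N$ has been open. We prove that it is undecidable. For every $N\ge78$, we give an explicit rate tuple such that no algorithm can decide, from a positive rational transition matrix, whether the tuple is achievable after privacy is switched OFF. If $N\ge 498$ and privacy is ON independently at each time with a rational probability $0<\theta\le1/100$, it is also undecidable whether the long-run capacity reaches a fixed rational number, and for some chains no finite-memory scheme attains capacity. These results concern exact comparisons, and this long-run capacity can be approximated to any precision. For hidden Markov requests and a periodic privacy mode, we show that even approximation is impossible, already with two sources.

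## I. Introduction

### A. Motivation

Perfectly private retrieval from one server requires downloading everything [6], so a user may prefer to ask for privacy only part of the time. When his requests are correlated, he keeps paying after he switches privacy OFF, because later requests carry information about earlier ones. Naim, Ye and El Rouayheb [1] formulated this as the ON-OFF privacy problem and solved it for two sources. If the requests form a Markov chain with switching probabilities $\alpha$ and $\beta$, the best rate $t$ steps after the last private request is
$$R_t=\frac1{1+|1-\alpha-\beta|^t}.$$
A single finite-memory scheme attains all these rates at once.

The model was posed for $N$ sources, and the natural goal is an analogous theorem for every $N$. The same authors later obtained general inner and outer bounds, and left tighter converses and matching efficient schemes for $N>2$ as an open question [2]. One would expect a characterization at least to tell us whether a given simple rate tuple is achievable for a given chain. We show that no algorithm can do this, even for a fixed number of sources and a fixed tuple.

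### B. Example

Suppose, for illustration, that the private request $X_0$ is one of two sources $s^+$ and $s^-$. From $s^+$ the user moves to a uniformly chosen source $i\in\{1,2\}$, and then to $i'$. From $s^-$ he moves to source $0$, and then to a uniformly chosen source in $\{1',2'\}$. Thus $X_2$ is independent of $X_0$, but it is chosen early in one case and late in the other.

The user can download $\{0,1,2\}$ at $t=1$ and only $X_2$ at $t=2$. This costs $3$ messages and then $1$.

He can instead download $\{0,i\}$ at $t=1$, drawing $i$ at random if $X_0=s^-$. The server then knows that $X_0=s^+$ would imply $X_2=i'$. So the next query must always contain $i'$, and must contain the other primed source with probability at least $1/2$. This costs $2$ messages and then $3/2$.

If $1'$ and $2'$ begin long disjoint deterministic paths, the extra half message is paid many times, and the first option is cheaper in total. The user then buys an unnecessary message at $t=1$ so that $X_1$ stays uncertain *even given $X_0$*. We will build a chain in which this incentive recurs at every step, and in which the resulting conditional distribution performs a computation.

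### C. Setup & Contributions

We use the single-server model of [1], [2], with zero leakage, zero error and arbitrary coded answers. We prove the following.

- For Markov requests with $N\ge78$ and one switch from ON to OFF, membership of one explicit tuple in the capacity region is undecidable (Theorem 1).
- For Markov requests with $N\ge498$ and an i.i.d. privacy mode that is ON with rational probability $0<\theta\le1/100$, comparing the long-run capacity with a fixed rational number is undecidable (Theorem 2). In this setting, finite-memory schemes do not always attain capacity (Corollary 1).
- For hidden Markov requests with $N=2$ and a suitable periodic mode, no algorithm distinguishes capacity close to $1$ from capacity close to $1/2$ (Theorem 3).

We do not settle decidability for Markov requests with $3\le N\le77$.

### D. Related Work

The closest work is [2], which proves the outer bound $1/R_t\ge\sum_x\max_u\Pr(X_t=x\mid X_0=u)$ and gives a step-by-step scheme for any $N$. Our Lemma 1 is a multi-step form of the reduction to decodable sets in [1], [2]. Privacy of future requests is studied in [3], and multiple servers in [4]. When each symbol must be either revealed or completely erased, the optimum has a closed form for every $N$ [5]. Our construction depends on queries of intermediate size.

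Undecidability for probabilistic automata is classical [8], [11]. Our Lemma 2 combines Neary's theorem [7] with standard encodings [9], [10], and we claim no novelty for it. Such automata yield undecidability for partially observed control [12] and for channels with memory [13], and Theorem 3 follows the approach of [13]. Network coding is undecidable for different reasons [14]. The example above is related to the known gap between step-by-step and general couplings of Markov chains [16].

In [12] and [13], a controller supplies the word read by the automaton and cannot see its state. Our Markov user sees the state, has no influence on the chain, and must protect all $N$ initial states. The main new step is a chain for which *optimality* forces the scheme to disclose a random word while keeping the state of the automaton concealed.

## II. Problem Formulation and Notations

Time is indexed by $t=0,1,2,\dots$. We write $[a:b]=\{a,\dots,b\}$ and $x^+=\max(x,0)$. Distributions are row vectors, $\delta_u$ is the point mass at $u$, and $y(A)=\sum_{x\in A}y(x)$.

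At time $t$, each source $x$ in a set $\mathcal N$ of size $N$ generates a fresh uniform message $W_{x,t}\in\{0,1\}^L$. The user wants $W_{X_t,t}$. The privacy mode $F_t\in\{\mathrm{ON},\mathrm{OFF}\}$ becomes known to both parties at time $t$, and $F_0=\mathrm{ON}$. The request process, the mode process, the messages and the user's local randomness are mutually independent.

The query $Q_t$ takes countably many values and is a function of $X_{\le t}$, $F_{\le t}$ and the local randomness. The answer is a function of $Q_t$ and the current messages, and has $\ell(Q_t)$ bits. A scheme must satisfy two constraints.

1. *Decodability:* the user recovers $W_{X_t,t}$ with zero error from the answer and what he already knows.
2. *Privacy:* with $\mathcal B_t=\{i\le t:F_i=\mathrm{ON}\}$,
$$I(X_{\mathcal B_t};Q_t\mid Q_{<t},F_{\le t})=0\quad\text{for all }t.$$

Let $\ell_t=\mathbb E\,\ell(Q_t)$. A tuple $(R_t)$ is *achievable* if some scheme, for some $L$, has $R_t\le L/\ell_t$ for all $t$. The *long-run capacity* $C$ is defined by
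$$\frac1C=\inf_{\text{schemes}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{\ell_t}L .$$
The *step mode* is the mode with $F_t=\mathrm{OFF}$ for all $t\ge1$.

Let $D(Q_t)$ be the set of sources whose messages are functions of the answer to $Q_t$. The current messages are uniform and independent of everything the user knew before. Therefore, almost surely,
$$X_t\in D(Q_t)\qquad\text{and}\qquad \ell(Q_t)\ge L\,|D(Q_t)|.\tag{1}$$

Except in Theorem 3, the requests form a Markov chain whose transition matrix $P$ has positive entries, and $X_0$ has full support. Schemes can then be described by linear constraints. A *history* is a finite sequence $h=(D_1,\dots,D_t)$ of subsets of $\mathcal N$. We write $|h|=t$ and $D(h)=D_t$, and $hD$ denotes $h$ followed by $D$.

**Definition 1.** A *flow* is a family of nonnegative vectors $y_u(h)\in\mathbb R^{\mathcal N}$, indexed by $u\in\mathcal N$ and histories $h$, such that $y_u(\emptyset)=\delta_u$ and

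- (F1) $\sum_Dy_u(hD)=y_u(h)P$;
- (F2) $y_u(hD)$ vanishes outside $D$;
- (F3) the total mass $p(h)$ of $y_u(h)$ does not depend on $u$.

Its *download* at time $t\ge1$ is $d_t=\sum_{|h|=t}p(h)|D(h)|$.

The entry $y_u(h)(x)$ represents the probability of the history $h$ and the current request $x$, given that the last private request was $u$.

**Lemma 1.** (a) *Consider any scheme. Condition on $F_{\le\tau}$ and $Q_{\le\tau}$, where $F_\tau=\mathrm{ON}$, and let privacy stay OFF afterwards. Then $D(Q_\tau)=\mathcal N$, and there is a flow whose download $d_t$ equals the conditional mean of $|D(Q_{\tau+t})|$ for all $t\ge1$.*

(b) *For every flow, there is a scheme that downloads $N$ messages at ON times, and $d_t$ messages on average $t$ steps after the latest ON time.*

The proof is in Appendix B. It conditions on the entire past, so it also covers the two-sided time axis of [1]. Flows form a compact set in the product topology. Hence the achievable region for the step mode is closed and equals the capacity region.

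## III. Main Results

**Theorem 1.** *Fix $N\ge78$ and a rational $\kappa\in(0,1)$, and consider the step mode. No algorithm decides, given a rational $N\times N$ transition matrix with all entries at least $(1-\kappa)/N$, whether the tuple*
$$R_0=\frac1N,\qquad R_t=\frac1{1+32\,\kappa^t\,(0.029)^{t-1}}\quad(t\ge1)\tag{2}$$
*is achievable.*

Since $\kappa$ can be small, the theorem applies to requests that are arbitrarily close to being independent and uniform. It involves a constraint at every time. The next theorem shows that undecidability persists when performance is summarized by a single number.

**Theorem 2.** *Fix $N\ge498$ and a rational $\theta\in(0,1/100]$, and let $F_1,F_2,\dots$ be i.i.d. with $\Pr(F_t=\mathrm{ON})=\theta$. There is an explicit rational $r=r(N,\theta)$ such that no algorithm decides, given a positive rational $N\times N$ transition matrix, whether $C\ge r$.*

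In this setting $C$ can be approximated to any precision by finite linear programs (Appendix D). The obstruction is to certify that a rate is attained exactly, and it has a consequence for the form of optimal schemes.

A *finite-memory scheme* has a memory variable with finitely many values. At an ON time it downloads everything and redraws the memory from a distribution determined by the request. At an OFF time it draws a set containing $X_t$, which it downloads, together with a new memory value. Their joint distribution is determined by $X_t$ and the old memory. All probabilities may be arbitrary reals. The optimal scheme of [1] has this form: it remembers the last private request, the previous query and a parity bit.

**Corollary 1.** *For $N$ and $\theta$ as in Theorem 2, there is a positive rational transition matrix for which no finite-memory scheme attains $C$.*

If the Markov state is hidden, approximation fails as well. A *hidden Markov* request process is a function of a finite Markov chain with a given initial distribution, not necessarily stationary. With two sources we always have $1/2\le C\le1$.

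**Theorem 3.** *Let $N=2$. Fix a rational $\varepsilon\in(0,1/4)$ and an integer $n\ge2/\varepsilon$, and let privacy be ON exactly at the multiples of $n$. No algorithm, given a hidden Markov request process with rational parameters, distinguishes $C\ge1-\varepsilon$ from $C\le1/2+\varepsilon$.*

Section IV constructs the chain used for Theorems 1 and 2. Section V gives the scheme, and Appendix A gives the converse. Theorem 2 and Corollary 1 are completed in Appendix D, and Theorem 3 is proved in Appendix E.

## IV. The Request Chain

We fix the constants
$$\gamma=0.145,\qquad\lambda=\gamma/5=0.029,\qquad\mu=24/35.$$
The relevant property of $\gamma$ is $1/7<\gamma<7/48$.

Here an *automaton* consists of five rational stochastic $7\times7$ matrices $M_1,\dots,M_5$ and a rational probability vector $v$. For a word $w=w_1\cdots w_t$ over $[1:5]$, let $M_w=M_{w_1}\cdots M_{w_t}$. The automaton is *safe* if every entry of $vM_w$ is at most $\gamma$, for every nonempty word $w$.

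**Lemma 2.** *It is undecidable whether a given automaton is safe.*

The proof is in Appendix C.

Fix an automaton, an integer $\Lambda\ge1$, a rational $\kappa\in(0,1)$, and $N\ge43+35\Lambda$. The sources are:

- an idle source $o$ and two start sources $s^+,s^-$;
- five *blocks* $\mathcal C_a=\{(a,0)\}\cup\mathcal I_a$, where $\mathcal I_a=\{(a,i):i\in[1:7]\}$ and $a\in[1:5]$;
- thirty-five *lines* $(a,i,1),\dots,(a,i,\Lambda)$, where $a\in[1:5]$ and $i\in[1:7]$;
- $N-43-35\Lambda$ padding sources.

Table I defines a stochastic matrix $K$. The listed probabilities out of each source sum to at most one, and all remaining probability goes to $o$.

| From | To | Probability |
|---|---|---|
| $s^+$ | $(b,i)$ | $(vM_b)_i/5$ |
| $s^-$ | $(b,0)$ | $1/5$ |
| $(a,i)$ | $(b,i')$ | $\lambda M_b(i,i')/5$ |
| $(a,i)$ | $(a,i,1)$ | $\mu$ |
| $(a,0)$ | $(b,0)$ | $\lambda/5$ |
| $(a,0)$ | $(a,i,1)$ | $\mu\gamma$ |
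| $(a,i,j)$ with $j<\Lambda$ | $(a,i,j+1)$ | $1$ |

*Table I. The matrix $K$. Here $a,b\in[1:5]$ and $i,i'\in[1:7]$.*

Started from $s^+$, the chain runs the automaton on random letters, and the state of the automaton determines which line it may enter. Started from $s^-$, it produces letters with the same law but chooses its line at the last moment.

The request chain is
$$P=\kappa K+(1-\kappa)U,$$
where every entry of $U$ is $1/N$. For $t\ge1$, define
$$e_t=\kappa^t\Big(8\lambda^{t-1}+35\sum_{j=1}^\Lambda m_{t,j}\Big),\qquad m_{t,j}=\begin{cases}\mu\lambda^{t-j},&j\le t,\\ 1,&j>t.\end{cases}\tag{3}$$
These numbers do not depend on the automaton.

**Proposition 1.** (a) *If the automaton is safe, some flow has $d_t=1+e_t$ for all $t\ge1$.*

(b) *Let $z>0$ satisfy*
$$z\kappa\lambda<1\qquad\text{and}\qquad\mu\sum_{j=1}^\Lambda(z\kappa)^j>8.\tag{4}$$
*Then every flow satisfies $\sum_{t\ge1}z^t(d_t-1)\ge\sum_{t\ge1}z^te_t$, and equality implies that the automaton is safe.*

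*Proof of Theorem 1.* Take $\Lambda=1$, so that $e_t=32\kappa^t\lambda^{t-1}$. The choice $z=12/\kappa$ satisfies (4). By (1) and Lemma 1, the tuple (2) is achievable exactly when some flow has $d_t\le1+e_t$ for all $t$. By Proposition 1, this happens exactly when the automaton is safe. Lemma 2 completes the proof. ∎

## V. Achievability of Proposition 1

### A. ON-OFF Privacy Scheme

We describe the sequence of sets seen by the server, and then show that it comes from a flow. Lemma 1(b) supplies the encoder.

Take the following independent random objects.

- A set $J\subseteq[1:7]$. It is empty with probability $1/5$, and equals each six-element subset with probability $4/35$. Thus $\Pr(i\in J)=\mu$.
- A trajectory $Z_1,Z_2,\dots$ of $K$ started from $Z_0=s^-$.
- A reset time $\zeta\ge1$ with $\Pr(\zeta>t)=\kappa^t$.
- A trajectory $Z'_0,Z'_1,\dots$ of $P$ with $Z'_0$ uniform.

Let $\mathcal A_t$ consist of the line sources $(a,i,j)$ with $j>t$, together with those that have $j=t$ and $i\in J$. Let $\mathcal E_t=\mathcal C_a$ if $Z_t=(a,0)$, and $\mathcal E_t=\{Z_t\}$ otherwise. The set downloaded at time $t$ is
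$$D_t=\begin{cases}\{o\}\cup\mathcal A_t\cup\mathcal E_t,&t<\zeta,\\ \{Z'_{t-\zeta}\},&t\ge\zeta.\end{cases}$$

### B. Privacy and Decodability

Let $\mathcal G_t$ be generated by $J,Z_1,\dots,Z_t$ for $t\ge1$, and let $\mathcal G_0$ be trivial.

**Claim 1.** *Suppose that the automaton is safe. For each $u$ there are $\mathcal G_t$-measurable probability vectors $\nu_t$, with $\nu_0=\delta_u$, such that $\nu_t$ is supported on $\{o\}\cup\mathcal A_t\cup\mathcal E_t$ for $t\ge1$, and*
$$\mathbb E[\nu_{t+1}\mid\mathcal G_t]=\nu_tK\qquad(t\ge0).\tag{5}$$

*Proof.* We specify the entries outside $o$ and put the remaining mass on $o$. It suffices to verify (5) outside $o$ and to check that the specified mass is at most one. For $t\ge1$ we use one of two update rules.

*Rule A* applies to vectors on $\{o\}\cup\mathcal A_t$ and sets $\nu_{t+1}=\nu_tK$. The result is supported on $\{o\}\cup\mathcal A_{t+1}$.

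*Rule E* applies to vectors on $\{o\}\cup\mathcal E_t$. If $Z_{t+1}=o$, all mass goes to $o$. If $Z$ advances along a line, the mass at $Z_t$ moves to $Z_{t+1}$. Otherwise $Z_t=(a,0)$ for some $a$. Let $c_0,\dots,c_7$ be the entries of $\nu_t$ on $\mathcal C_a$.

- If $Z_{t+1}=(b,0)$, put the entries $\big(c_0,(c_1,\dots,c_7)M_b\big)$ on $\mathcal C_b$.
- If $Z_{t+1}=(a,i,1)$, put mass $c_0+c_i/\gamma$ on that source.

These transitions have probabilities $\lambda/5$ and $\mu\gamma$, so Table I gives (5). Rule E produces probability vectors as long as
$$c_0+c_i/\gamma\le1\qquad\text{for all }i\in[1:7].\tag{6}$$

It remains to choose $\nu_1$ and the rule. Write $Z_1=(b,0)$.

1. If $u$ is the idle source, a padding source or a line source, set $\nu_1=K(u,\cdot)$ and use Rule A.
2. If $u=s^\pm$, let $\nu_1$ equal $5K(u,\cdot)$ on $\mathcal C_b$ and use Rule E. For $s^-$, the block entries are always $(1,0,\dots,0)$. For $s^+$, they are $(0,vM_w)$, where $w$ is the word of letters visited by $Z$. Thus (6) holds, by safety in the second case.
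3. If $u$ is in a block and $J=\emptyset$, let $\nu_1$ equal $25K(u,\cdot)$ on $\mathcal C_b$ and use Rule E. While $Z$ stays in the blocks, the block entries sum to $5\lambda=\gamma$, which gives (6).
4. If $u\in\mathcal C_a$ and $J\ne\emptyset$, put mass $K(u,(a,i,1))/\mu$ on $(a,i,1)$ for each $i\in J$, and use Rule A. The specified mass is at most $1$ if $u\in\mathcal I_a$, and is $6\gamma<1$ if $u=(a,0)$.

Since $\Pr(Z_1=(b,0))=1/5$, $\Pr(J=\emptyset)=1/5$ and $\Pr(i\in J)=\mu$, we have $\mathbb E\nu_1=K(u,\cdot)$ for every $u$. ∎

Let $\tilde\nu_t=\nu_t$ for $t<\zeta$, and $\tilde\nu_t=\delta_{Z'_{t-\zeta}}$ for $t\ge\zeta$. Given everything generated up to time $t$, the mean of $\tilde\nu_{t+1}$ is $\tilde\nu_tP$. This is immediate after the reset. Before the reset, the mean is $\kappa\nu_tK+(1-\kappa)\nu_tU$. Consequently
$$y_u(h)=\mathbb E\big[\mathbf 1\{(D_1,\dots,D_t)=h\}\,\tilde\nu_t\big]$$
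satisfies (F1) and (F2). Its mass is $\Pr((D_1,\dots,D_t)=h)$ for every $u$, which is (F3).

### C. Rate

If $Z_t$ is on a line, its position is less than $t$. Thus $\mathcal A_t$ and $\mathcal E_t$ are disjoint. The set $\mathcal E_t$ is a block of eight sources with probability $\lambda^{t-1}$.

A line source $(a,i,j)$ belongs to $\mathcal A_t\cup\mathcal E_t$ with probability $1$ if $j>t$, and $\mu$ if $j=t$. If $j<t$, the probability is
$$K^t(s^-,(a,i,j))=\frac{\lambda^{t-j-1}}5\,\mu\gamma=\mu\lambda^{t-j}.\tag{7}$$
In each case it equals $m_{t,j}$. Since $\Pr(t<\zeta)=\kappa^t$, we obtain $d_t=1+e_t$. This proves Proposition 1(a).

## Appendix A: Converse of Proposition 1

Fix a flow. Write $y^\pm(h)=y_{s^\pm}(h)$ and $g(h)=y^+(h)-y^-(h)$. By (F3), the entries of $g(h)$ sum to zero. Every such vector $g$ satisfies
$$gP^j=\kappa^jgK^j.\tag{8}$$

For $t\ge1$, let $n_t(x)$ be the sum of $p(h)$ over histories of length $t$ with $x\in D(h)$. For every $u$, (F1) and (F2) give
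$$n_t(x)-P^t(u,x)=\sum_{|h|=t,\ x\in D(h)}\big(p(h)-y_u(h)(x)\big),\tag{9}$$
and every summand is nonnegative. Moreover,
$$d_t-1=\sum_x\big(n_t(x)-P^t(o,x)\big).\tag{10}$$
We call the term of $x$ in (10) its *contribution*. All contributions are nonnegative.

Define the *excess*
$$\xi_a(h)=\sum_{i=1}^7\big(g(h)(a,i)+\gamma\,g(h)(a,0)\big)^+,\qquad\xi_t=\sum_{|h|=t}\sum_{a=1}^5\xi_a(h).$$
We show that any saving on the blocks creates excess, and that the excess costs more on the lines than was saved.

**Blocks.** For a nonempty history $h$, put
$$c_a(h)=|D(h)\cap\mathcal C_a|\,p(h)-y^-(h)(\mathcal I_a)-y^+(h)(a,0),\qquad G_a(h)=g(h)(\mathcal I_a).$$
By (F2) and (F3), $c_a(h)\ge0$.

**Claim 2.** *We have $c_a(h)\ge8G_a(h)-8\xi_a(h)$. If $\xi_a(h)=0$ and $c_a(h)=8G_a(h)$, then either $g(h)$ vanishes on $\mathcal C_a$, or $G_a(h)=p(h)>0$.*

*Proof.* Drop $h$ and the subscript $a$, and let $\alpha=-g(a,0)$. Then $\xi=\sum_i(g(a,i)-\gamma\alpha)^+$.

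Suppose that $\alpha\le0$. Then $G\le7\gamma\alpha+\xi\le\xi$, and the inequality follows from $c\ge0$. If $\xi=0$ and $c=8G$, then $G\ge0$ while $g(a,i)\le\gamma\alpha\le0$ for every $i$. Hence $g$ vanishes on $\mathcal C_a$.

Suppose that $\alpha>0$. Then $p>0$ and $(a,0)\in D$. With $k=|D\cap\mathcal I_a|$, we have
$$c=kp+p',\qquad p'=p-y^-(\mathcal I_a)-y^+(a,0).$$
Since $y^-$ has mass $p$, we get $p\ge p'\ge\alpha$. Since $y^+$ has mass $p$, we get $p\ge p'\ge G$.

If $k\le6$, then $G\le k\gamma\alpha+\xi$, because $g$ vanishes outside $D$. Also $8k\gamma=1.16k<k+1$. Therefore
$$c\ge(k+1)\alpha>8k\gamma\alpha\ge8G-8\xi,$$
and equality is impossible.

If $k=7$, then $c=7p+p'\ge8G$, with equality only if $G=p$. ∎

Under $K$, the set $\mathcal I_a$ cannot be reached from $o$ or $s^-$, and $(a,0)$ cannot be reached from $o$ or $s^+$. By (8), we may therefore replace $o$ in (10) by $s^-$ for $x\in\mathcal I_a$, and by $s^+$ for $x=(a,0)$. By (9), the blocks contribute $\sum_{|h|=t}\sum_ac_a(h)$.

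Equation (8) also gives $\sum_{|h|=t}\sum_aG_a(h)=\kappa^t\lambda^{t-1}$. So the contribution of the blocks equals
$$8\kappa^t\lambda^{t-1}-8\xi_t+\beta_t,\qquad\beta_t=\sum_{|h|=t}\sum_a\big(c_a(h)-8G_a(h)+8\xi_a(h)\big).\tag{11}$$
By Claim 2, every summand of $\beta_t$ is nonnegative.

**Lines.** Let $x=(a,i,j)$. By (8), $P^t(u,x)-P^t(o,x)=\kappa^tK^t(u,x)$.

If $j>t$, apply (9) with $u=(a,i,j-t)$. If $j=t$, apply it with $u=(a,i)$. In both cases the contribution of $x$ is at least $\kappa^tm_{t,j}$.

If $j<t$, apply (9) with $u=s^-$. By (7) and $p(h)\ge y^\pm(h)(x)$, the contribution is at least
$$\kappa^tm_{t,j}+\sum_{|h|=t}\big(g(h)(x)\big)^+.$$
Group these histories by their prefix $h'$ of length $t-j$. The only sources from which $K$ reaches $x$ in exactly $j$ steps are $(a,i)$ and $(a,0)$. By (F1) and (8), the sum of $g(h)(x)$ over the extensions of $h'$ is thus
$$\kappa^j\mu\big(g(h')(a,i)+\gamma\,g(h')(a,0)\big).$$
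A sum of positive parts is at least the positive part of the sum. Hence the lines contribute at least
$$35\kappa^t\sum_{j=1}^\Lambda m_{t,j}+\mu\sum_{j=1}^{\min(\Lambda,t-1)}\kappa^j\xi_{t-j}.\tag{12}$$

**Summation.** Let $\eta_t\ge0$ be the combined contribution of $s^+$ and $s^-$. From (3) and (10)–(12),
$$d_t-1+8\xi_t\ge e_t+\beta_t+\eta_t+\mu\sum_{j=1}^{\min(\Lambda,t-1)}\kappa^j\xi_{t-j}.$$
The series $\sum z^te_t$ converges by (4), so we may assume that $\sum z^t(d_t-1)$ converges too. Since contributions are nonnegative, (12) gives $d_{t+1}-1\ge\mu\kappa\xi_t$. Thus $\sum z^t\xi_t$ converges. Multiplying by $z^t$ and summing, we obtain
$$\sum_tz^t(d_t-1)\ge\sum_tz^te_t+\sum_tz^t(\beta_t+\eta_t)+\Big(\mu\sum_{j=1}^\Lambda(z\kappa)^j-8\Big)\sum_tz^t\xi_t.$$
By (4), this proves the inequality in Proposition 1(b).

**Equality.** Equality forces $\beta_t=\eta_t=\xi_t=0$ for all $t\ge1$.

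No transition of $K$ enters $x\in\{s^+,s^-\}$, so $P^t(u,x)$ does not depend on $u$. By $\eta_t=0$ and (9), we have $y^+(h)(x)=y^-(h)(x)=p(h)$ whenever $x\in D(h)$. Hence $g(h)$ vanishes at $s^+$ and $s^-$ for every nonempty $h$.

Call a nonempty history $h$ *$a$-active* if $g(h)$ does not vanish on $\mathcal C_a$. By Claim 2, such a history has $G_a(h)=p(h)>0$, so $y^+(h)$ is concentrated on $\mathcal I_a$. Thus a history is active for at most one letter.

For a word $w=w_1\cdots w_t$, let $\mathcal H_w$ be the set of histories of length $t$ whose prefix of length $k$ is $w_k$-active for every $k\in[1:t]$. We claim that
$$\sum_{h\in\mathcal H_w}g(h)\big|_{\mathcal C_{w_t}}=\frac{\kappa^t\lambda^{t-1}}{5^t}\,(-1,\ vM_w),\tag{13}$$
where the first coordinate corresponds to $(w_t,0)$.

For every $h$, we have $\sum_Dg(hD)=\kappa g(h)K$, and only $b$-active extensions contribute to this sum on $\mathcal C_b$. For $h=\emptyset$, this gives (13) with $t=1$.

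Now let $h\in\mathcal H_w$. The matrix $K$ enters $\mathcal C_b$ only from the blocks and from $s^\pm$. Among these sources, $g(h)$ is nonzero only on $\mathcal C_{w_t}$. Passing from $w$ to $wb$ therefore multiplies the left side of (13) on the right by $(\kappa\lambda/5)\operatorname{diag}(1,M_b)$. This proves (13) by induction.

Finally, $\xi_t=0$ gives $g(h)(w_t,i)+\gamma g(h)(w_t,0)\le0$ for every $h\in\mathcal H_w$ and $i\in[1:7]$. Summing over $\mathcal H_w$ and using (13), we get $(vM_w)_i\le\gamma$. The word $w$ was arbitrary, so the automaton is safe. ∎

## Appendix B: Proof of Lemma 1

The modes are independent of the other randomness and the scheme is causal, so we may regard the modes as fixed.

(a) Given $Q_{<\tau}$, the request $X_\tau$ has full support. This is assumed for $\tau=0$, and otherwise follows from the Markov property and the positivity of $P$. By privacy, $X_\tau$ still has full support given $Q_{\le\tau}$. Hence (1) gives $D(Q_\tau)=\mathcal N$. Define
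$$y_u(h)(x)=\Pr\big((D(Q_{\tau+1}),\dots,D(Q_{\tau+t}))=h,\ X_{\tau+t}=x\ \big|\ X_\tau=u,\ Q_{\le\tau}\big).$$
The Markov property and causality give (F1), and (1) gives (F2). By privacy and the chain rule, $(Q_{\tau+1},\dots,Q_{\tau+t})$ is independent of $X_\tau$ given $Q_{\le\tau}$. This gives (F3).

(b) At ON times, download everything. At an OFF time, let $\tau$ be the latest ON time, let $u=X_\tau$, let $h$ be the history since $\tau$, and let $x$ be the current request. Download the set $D$ with probability
$$\frac{y_u(hD)(x)}{(y_u(h)P)(x)}.$$
By induction, given $X_{\le\tau}$ and $Q_{\le\tau}$, the probability of history $h$ and current request $x$ is $y_{X_\tau}(h)(x)$. In particular, the denominator is almost surely positive. Decodability follows from (F2). By (F3), the history since $\tau$ is independent of $(X_{\le\tau},Q_{\le\tau})$, which implies privacy. ∎

## Appendix C: Proof of Lemma 2

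Neary [7] proved that the Post correspondence problem is undecidable for five pairs. That is, given five pairs of words $(f_a,f'_a)$, no algorithm decides whether $f_{w_1}\cdots f_{w_t}=f'_{w_1}\cdots f'_{w_t}$ for some nonempty $w$. After a fixed-length encoding, we may take the words over the alphabet $\{1,2\}$.

Let $x$ and $y$ be the two concatenations read as integers in base $3$. No digit is zero, so $x=y$ exactly when the concatenations agree. Appending a letter to $w$ changes $x$ and $y$ by integer affine maps. Therefore the vector
$$\phi(w)=(1,x,y,x^2,xy,y^2)$$
satisfies $\phi(wa)=\phi(w)\Gamma_a$ for computable integer $6\times6$ matrices $\Gamma_a$. With $b=(-1,0,0,1,-2,1)^{\mathsf T}$, the number $\phi(w)b=(x-y)^2-1$ is negative exactly when $x=y$.

Let $T$ be the $6\times7$ matrix whose columns are $b$, the standard basis vectors numbered $2$ to $6$, and minus the sum of these six columns. It has rank $6$ and zero row sums. Let
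$$\sigma=(0.145,\,0.1425,\dots,0.1425)\in\mathbb R^7,$$
a probability vector with first entry $\gamma$. The $7\times7$ matrix $S$ with first row $\sigma$ and remaining rows $T$ is invertible, and $S\mathbf 1=(1,0,\dots,0)^{\mathsf T}$. For rational $\epsilon>0$, set
$$M_a=S^{-1}\operatorname{diag}(1,\epsilon\Gamma_a)\,S,\qquad v=\sigma-\epsilon\,\phi(\emptyset)T.$$
Then $M_a\mathbf 1=\mathbf 1$, $\sigma M_a=\sigma$, and
$$vM_w=\sigma-\epsilon^{|w|+1}\phi(w)T.$$

As $\epsilon\to0$, we have $M_a\to\mathbf 1\sigma$ and $v\to\sigma$. We can therefore compute an $\epsilon$ for which all $M_a$ and $v$ are positive and $\|v-\sigma\|_1\le0.0025$. Stochastic matrices do not increase the $\ell_1$ norm, so entries $2$ to $7$ of $vM_w$ never exceed $\gamma$. The first entry is $\gamma-\epsilon^{|w|+1}\phi(w)b$. Thus the automaton is safe exactly when the correspondence problem has no solution. ∎

## Appendix D: Random Privacy Mode

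Let the modes be i.i.d. as in Theorem 2, and put $z=1-\theta$. Define
$$V=\min_{\text{flows}}\sum_{t\ge1}z^td_t.$$
The minimum exists by compactness, since $d_t\le N$. We first show that
$$1/C=\theta(N+V).\tag{14}$$

A *session* consists of an ON time and the OFF times that follow it. It contains at least $t$ OFF times with probability $z^t$. By Lemma 1(a), the expected sum of $|D(Q_t)|$ over a session, given its past, is at least $N+V$. The expected number of sessions beginning before time $T$ is $1+\theta(T-1)$. The part of the last such session from time $T$ onward contributes at most $N/\theta$ in expectation. Together with (1), this gives $1/C\ge\theta(N+V)$. Applying Lemma 1(b) to a minimizing flow gives equality.

Truncating Definition 1 and the objective at depth $T$ gives a finite linear program, with value $V_T$. Every truncated flow extends by downloading everything. Hence $V_T\le V\le V_T+Nz^{T+1}/\theta$, which proves the approximability noted in Section III.

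*Proof of Theorem 2.* Take $\Lambda=13$ and $\kappa=0.999$, so that $43+35\Lambda=498$. Then $z\kappa\ge0.989$, and Bernoulli's inequality gives
$$\sum_{j=1}^{13}(z\kappa)^j\ge13-91\cdot0.011>\frac{35}3=\frac8\mu.$$
Thus (4) holds. Define $r$ by
$$\frac1r=\theta\Big(N+\sum_{t\ge1}z^t(1+e_t)\Big).$$
The sequence $e_t$ is rational and eventually geometric, so $r$ is a computable rational number that depends only on $N$ and $\theta$. By (14), Proposition 1 and the existence of a minimizing flow, $C=r$ if the automaton is safe, and $C<r$ otherwise. Lemma 2 completes the proof. ∎

*Proof of Corollary 1.* Fix the number $m$ of memory values. A finite-memory scheme determines initial row vectors $\pi_u$ and nonnegative matrices $A_D$, indexed by the $Nm$ pairs of a request and a memory value. Their entries are linear in the probabilities defining the scheme. Given the private request $u$, the history $h$ has probability $\pi_uA_{D_1}\cdots A_{D_t}\mathbf 1$. The scheme is private exactly when these probabilities do not depend on $u$.

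The span of the vectors $A_{D_1}\cdots A_{D_k}\mathbf 1$ with $k\le t$ is nondecreasing in $t$, and stays constant once it fails to grow. So it suffices to check privacy for $|h|\le Nm$. Moreover, with the stochastic matrix $A=\sum_DA_D$,
$$\sum_{t\ge1}z^td_t=z\,\pi_u(I-zA)^{-1}\Big(\sum_D|D|A_D\Big)\mathbf 1.$$
The existence of a private scheme with $m$ memory values and long-run rate at least $r$ is therefore a first-order statement over the reals with rational coefficients. Such statements are decidable by Tarski's theorem [15].

Suppose that a finite-memory scheme attained $C$ for every positive rational matrix. Trying $m=1,2,\dots$ would then succeed exactly for the safe automata. In parallel, enumerating words detects every unsafe automaton. This would decide safety, contradicting Lemma 2. ∎

## Appendix E: Hidden Markov Requests

A probabilistic finite automaton has a finite alphabet, a rational stochastic matrix for each letter, an initial state and a set of accepting states. Let $\operatorname{acc}(w)$ be the probability that it accepts $w$, and let $\omega=\sup_w\operatorname{acc}(w)$. We use the theorem of Condon and Lipton [11], in the form given in [12]: for every fixed rational $\delta\in(0,1/2)$, no algorithm distinguishes $\omega\le\delta$ from $\omega\ge1-\delta$.

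**The requests.** Call the two sources $A$ and $B$. Requests at ON times are fresh uniform bits. They are parsed with a complete binary prefix code into commands of three kinds.

- A letter makes the automaton take one random step.
- The command *reset*, whose codeword has length one, returns the automaton to its initial state.
- The command *report*$(j,b)$ has parameters $j\in[1:n-1]$ and $b\in\{A,B\}$. If it is completed at time $\tau$ and the automaton is in an accepting state, then $X_{\tau+j}=b$. In either case the automaton is then reset.

All other requests at OFF times are fresh uniform bits. The process is hidden Markov. Its state records the time modulo $n$, the unfinished codeword, the state of the automaton, any pending forced request, and the current request.

Suppose that *report*$(j,b)$ is completed at time $\tau$, and let $w$ be the word read since the automaton was last reset or started. Given all earlier requests, $X_{\tau+j}=b$ with probability $(1+\operatorname{acc}(w))/2$. At every other OFF time the conditional distribution of the request is uniform.

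**Achievability.** Download both messages at ON times. At an OFF time, let $\pi$ be the distribution of $X_t$ given $X_{<t}$. Both of its entries are at least $(1-\omega)/2$. Download only $X_t$ with probability $(1-\omega)/(2\pi(X_t))$, and both messages otherwise. Given all earlier requests and queries, the query is $A$, $B$ or $AB$ with probabilities $(1-\omega)/2$, $(1-\omega)/2$ and $\omega$. The scheme is therefore private, and downloads $1+\omega$ messages on average at OFF times.

**Converse.** Each ON request is independent of all earlier requests and queries. By privacy and induction on $t$, the sequence $Q_{\le t}$ is independent of $X_{\mathcal B_t}$. Hence, for every value $\bar x$ of $X_{\mathcal B_t}$, (1) gives
$$\Pr(b\in D(Q_t))\ge\Pr(X_t=b\mid X_{\mathcal B_t}=\bar x).$$
At ON times this forces a download of two messages.

Fix a word $w$ and a sufficiently large OFF time $t=\tau+j$, where $\tau$ is the latest ON time. For each $b$, choose $\bar x$ to spell a suitable number of resets, then $w$, then *report*$(j,b)$. Summing over $b$ gives $\ell_t/L\ge1+\operatorname{acc}(w)$.

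Since $w$ was arbitrary, the two bounds match:
$$\frac1C=\frac{2+(n-1)(1+\omega)}n.$$
Take $\delta=\varepsilon/2$. If $\omega\le\delta$, then $1/C\le1+\delta+1/n\le1+\varepsilon$, so $C\ge1-\varepsilon$. If $\omega\ge1-\delta$, then $1/C\ge2-\delta$, so $C\le1/2+\varepsilon$. This proves Theorem 3. ∎
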